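\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defin}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\one}{{\bf 1}}
\newcommand{\la}{\lambda}
\newcommand{\veps}{\varepsilon}

\title{Regularity and Optimal Reinsurance for the \\ Discounted Probability of Exponential Parisian Ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An insurer in the Cram\'er-Lundberg model buys per-loss reinsurance, priced by the mean-variance premium principle, to minimize its probability of exponential Parisian ruin, discounted at rate $\beta$. Claims have a finite second moment, premium exceeds expected claims, and full reinsurance is unaffordable. For $\beta>0$, Liang and Young \cite{LY} characterized the value function as the unique viscosity solution of a Hamilton-Jacobi-Bellman equation. We prove, for every $\beta\ge0$, that it is a classical solution outside a countable set, and that an optimal feedback strategy exists if the claim distribution is continuous. For every claim distribution, the value function is continuously differentiable away from zero if $\beta$ is small or exceeds an explicit threshold. In an explicit example at that threshold, the value function has infinitely many corners and no optimal strategy exists. Corners can also occur for claims with a smooth density.

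\medskip
{\bf Keywords.} Exponential Parisian ruin; Cram\'er-Lundberg risk model; optimal reinsurance; classical solution; feedback control.

\medskip
{\bf AMS 2020 Subject Classification.} 93E20, 91G05, 49L25, 45J05.

\medskip
{\bf JEL Codes.} C61, D81, G22.
\end{abstract}

\section{Introduction}

An insurer whose surplus becomes negative need not be closed at once. Parisian ruin, studied by Dassios and Wu \cite{DW}, allows a grace period for recovery, and Landriault, Renaud, and Zhou \cite{LRZ} considered grace periods that are random, in particular exponential. Liang and Young \cite{LY} introduced reinsurance as a control for the exponential version. Their main result, Theorem 4.4, states that the minimum discounted probability of exponential Parisian ruin $\psi$ is the unique viscosity solution of a Hamilton-Jacobi-Bellman (HJB) equation with boundary conditions at $\pm\infty$, provided the discount rate $\beta$ is positive. They deduce that $\psi$ is differentiable almost everywhere. Their theorem does not say whether $\psi$ is smooth or whether the minimum is attained, and it excludes the probability of Parisian ruin itself, that is, $\beta=0$.

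For undiscounted ordinary ruin and sufficiently regular claims, Schmidli \cite{S} and Hipp and Vogt \cite{HV} obtained smooth solutions and optimal strategies; Klinge and Schmeck \cite{KS} recently did so for a prevention problem. Their method divides the HJB equation by the net premium rate, which we call the {\it drift}, and so it needs the optimal drift to be positive. Azcue et al.\ \cite{ALMY} work with positive drifts by definition of their admissible strategies. Under discounting, however, a negative drift can be optimal because it postpones ruin.

In this paper, we determine what the possible change of sign does to the solution. We keep the model of \cite{LY}, with no additional assumption on the claims, and we prove the following in Theorem \ref{thm:main}. For every $\beta\ge0$, the function $\psi$ solves the HJB equation classically outside a countable set, and an optimal feedback strategy exists if the claim distribution is continuous. Furthermore, there are thresholds $\beta_0>0$ and $\beta_1$ such that $\psi\in\mC^1(\R\setminus\{0\})$ if $\beta<\beta_0$ or $\beta>\beta_1$. At positive surplus, the optimal drift is positive in the first case and negative in the second. For example, suppose the insurer and the reinsurer use the expected-value principle with loadings $\theta_0<\theta$, claims arrive at rate $\la$, and no mean excess of a claim exceeds its mean. Then, corners on $(0,\infty)$ can occur only if $\theta_0\le\beta/\la\le\theta$. We also recover the theorem of \cite{LY}, remove its boundary conditions, and extend it to $\beta=0$, where one needs the condition at $+\infty$.

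Another contribution is to show that the exceptions are real. Under the expected-value principle with constant claims and $\beta=\beta_1$, we compute $\psi$ in closed form in a family of examples. It has infinitely many corners, and no optimal strategy exists from zero surplus (Proposition \ref{prop:ex}). For slightly smaller $\beta$, we find a corner that persists for nearby claim distributions with smooth densities (Proposition \ref{prop:robust}). We do not classify the parameters between the two thresholds for which corners occur.

Apart from \cite{LY}, the closest work is that of Preischl and Thonhauser \cite{PT}. They minimize discounted penalties at ordinary ruin for continuous claim distributions, show that the value function is Lipschitz and solves its HJB equation almost everywhere, and give a verification argument with feedback controls. They also observe negative optimal drifts numerically. Eisenberg and Schmidli \cite{ES} likewise obtain a weak solution for a discounted capital-injection problem. We know of no earlier result that bounds the size of the singular set in such a reinsurance problem, gives thresholds for smoothness, or proves that corners occur.

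Several of our tools are borrowed. Section \ref{sec:visc} uses Perron's method as in Ishii \cite{I}, together with standard devices for convex Hamiltonians; see Bardi and Capuzzo-Dolcetta \cite{BC}. The one-sided shift in the comparison proof follows the idea that \cite{LY} took from Giga, G\'orka, and Rybka \cite{GGR}. Our rest points are the analog of the Aubry set in Fathi and Siconolfi \cite{FS}, and our switching points are the indifference points of Skiba \cite{Sk}. The main new arguments are in Lemmas \ref{lem:small}--\ref{lem:count}, which control the rest points by exploiting the jump structure.

The paper proceeds as follows. Section \ref{sec:frame} sets up the model. Section \ref{sec:visc} constructs a viscosity solution and proves a comparison principle. Section \ref{sec:reg} studies the regularity of this solution, identifies it with $\psi$, and ends with the main theorem. Section \ref{sec:ex} contains the examples. Our proofs do not rely on the theorems of \cite{LY}.

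\section{Reinsurance framework}\label{sec:frame}

Claims arrive at the jump times $T_1<T_2<\cdots$ of a Poisson process with rate $\la>0$. Their sizes are independent copies of $Y>0$, which has distribution function $F_Y$, mean $\mu$, and $\E(Y^2)<\infty$. Let $N^\rho$ be a Poisson process with rate $\rho>0$, independent of the claims. The aggregate claim process and $N^\rho$ are jointly a L\'evy process relative to a filtration $\mathbb F$.

A {\it retention function} is a Borel function with $0\le R(y)\le y$; we also write $R$ for $R(Y)$. Given loadings $\theta,\eta\ge0$ and a premium rate $c$, the {\it drift} of $R$ is
\[
p(R)=c-\la\,\E g(Y-R),\qquad g(z)=(1+\theta)z+\frac\eta2\,z^2 .
\]
As in \cite{LY}, assume throughout that
\begin{equation}\label{eq:ass}
c>\la\mu,\qquad \kappa:=\la\,\E g(Y)-c>0 .
\end{equation}
Thus, $-\kappa=p(0)\le p(R)\le p(Y)=c$, and $g'(z)>1$ for $z>0$.

A {\it strategy} is a family $\{R_t\}_{t \ge 0}$ of retention functions that is jointly measurable with respect to the predictable $\sigma$-algebra and the Borel sets in $y$. The surplus is
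\[
X_t=x+\int_0^tp(R_s)\,ds-\sum_{T_i\le t}R_{T_i}(Y_i).
\]
Because exponential clocks are memoryless, we may define the time of exponential Parisian ruin $K$ as the first jump time of $N^\rho$ at which $X<0$. For $\beta\ge0$, the value function is
\[
\psi(x)=\inf\,\E^x\big(e^{-\beta K}\one_{\{K<\infty\}}\big),
\]
with the infimum taken over all strategies. Set $A=\rho/(\rho+\beta)$. Full retention shows that $\psi$ is at most $A$ times the classical probability of ruin. Hence,
\begin{equation}\label{eq:apriori}
0\le\psi\le A\le1,\qquad \psi(0)\le A\la\mu/c<A,\qquad \lim_{x\to\infty}\psi(x)=0 .
\end{equation}

Let $\omega(x)=\rho\one_{\{x<0\}}$, and define
\begin{align*}
\mL^Rv(x)&=p(R)v'(x)+\la\E[v(x-R)-v(x)]-\beta v(x)+\omega(x)\big(1-v(x)\big),\\
F[v](x,z)&=\beta v(x)-\omega(x)\big(1-v(x)\big)-\inf_R\big\{p(R)z+\la\E[v(x-R)-v(x)]\big\}.
\end{align*}
The HJB equation is
\begin{equation}\label{eq:HJB}
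F[v]\big(x,v'(x)\big)=-\inf_R\mL^Rv(x)=0 .
\end{equation}

\begin{defin}
A bounded u.s.c.\ function $v$ is a {\rm viscosity subsolution} of \eqref{eq:HJB} if $F[v](x,\varphi'(x))\le0$ whenever $\varphi\in\mC^1(\R)$ and $v-\varphi$ has a local maximum at $x$; here, if $x=0$, we replace $\omega(0)$ by $\rho$. A bounded l.s.c.\ function $w$ is a {\rm viscosity supersolution} if $F[w](x,\varphi'(x))\ge0$ whenever $w-\varphi$ has a local minimum at $x$. A {\rm viscosity solution} is both.
\end{defin}

For continuous functions, this is Definition 4.5 of \cite{LY} without its restriction on the range and without its boundary conditions.

For a bounded Lipschitz function $v$, any strategy, and a bounded stopping time $\tau$, Dynkin's formula reads
\begin{equation}\label{eq:dynkin}
\E^x\Big[e^{-\beta K}\one_{\{K\le\tau\}}+e^{-\beta\tau}v(X_\tau)\one_{\{\tau<K\}}\Big]
=v(x)+\E^x\int_0^{\tau\wedge K}e^{-\beta t}\mL^{R_t}v(X_t)\,dt .
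\end{equation}
The values given to $v'$ on a null set are irrelevant. Indeed, $X$ is Lipschitz between claims, so $p(R_t)=0$ for almost every $t$ at which $X_t$ lies in that set.

In proofs, we also use {\it mixtures} of two retention functions, in which an independent coin chooses between them and $\E$ averages over the coin. The inequalities that we apply to mixtures follow by averaging. Mixtures are not admissible controls.

\begin{lemma}\label{lem:d}
There are $d,\veps_0>0$, independent of $\beta$ and $\rho$, such that $\P(R\ge d)\ge\veps_0$ for every retention function or mixture with $p(R)\ge-\kappa/2$.
\end{lemma}

\begin{proof}
Choose $d$ with $\la d\,\E g'(Y)=\kappa/4$. Then,
\[
\kappa/2\le\kappa+p(R)=\la\E[g(Y)-g(Y-R)]\le\kappa/4+\la\E[g(Y);R\ge d],
\]
and the claim follows from the integrability of $g(Y)$.
\end{proof}

\section{Discounted exponential Parisian ruin: viscosity solution}\label{sec:visc}

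We construct a maximal subsolution $u\le\psi$ and show that it is the unique viscosity solution of \eqref{eq:HJB}. The equality $u=\psi$ is proved in Section \ref{sec:opt}, once we know enough about $u$ to build strategies from it.

\subsection{Maximal subsolution}

\begin{defin}
Let $\Psi^-$ be the set of bounded Lipschitz functions $v$ such that $\mL^Rv\ge0$ almost everywhere for each $R$ and, if $\beta=0$, $\limsup_{x\to\infty}v(x)\le0$.
\end{defin}

The differential inequality is equivalent to
\begin{equation}\label{eq:int}
\int_x^{x'}\mL^Rv(z)\,dz\ge0\quad\text{for all }x<x',
\end{equation}
in which $v'$ enters only through $p(R)(v(x')-v(x))$. The other terms of $\mL^Rv$ are right-continuous, and they are continuous away from $0$. Therefore, $\mL^Rv(x)\ge0$ for all $R$ at every $x\ne0$ at which $v'$ exists, and it holds at every $x$ if $p(R)=0$. In particular, the integrand in \eqref{eq:dynkin} is non-negative for almost every $t$ if $v\in\Psi^-$.

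\begin{lemma}\label{lem:chi}
There are $\delta,\gamma>0$ and a positive function $\chi\in\mC^1(\R)\cap\Psi^-$, vanishing at $+\infty$, such that $\mL^R\chi(x)\ge\sigma(x):=\delta e^{-\gamma x^+}$ for all $x$ and $R$.
\end{lemma}

\begin{proof}
Choose $\gamma$ so large that $\kappa\gamma/2$ and $\la\veps_0(e^{\gamma d}-1)-c\gamma$ both exceed $\beta+1$. Let $\chi_0\in\mC^1(\R)$ be bounded, Lipschitz, non-increasing, and equal to $e^{-\gamma x}$ on $[-d,\infty)$. Set $\chi=\delta\chi_0$. For $x\ge0$,
\[
\mL^R\chi(x)\ge\delta e^{-\gamma x}\big[-p(R)\gamma+\la\E\big(e^{\gamma(R\wedge d)}-1\big)-\beta\big].
\]
The bracket is at least $1$: this is immediate if $p(R)<-\kappa/2$, and otherwise it follows from Lemma \ref{lem:d}. For $x<0$, we have $\mL^R\chi(x)\ge\rho-C\delta$ for a constant $C$, so it suffices to take $\delta$ small.
\end{proof}

\begin{lemma}\label{lem:below}
If $v\in\Psi^-$, then $v\le\psi$.
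\end{lemma}

\begin{proof}
Fix a strategy. If $\beta>0$, let $\tau=t\to\infty$ in \eqref{eq:dynkin}. If $\beta=0$, apply \eqref{eq:dynkin} to $v_s=(1-s)v+s\chi$, $0<s<1$, with $\tau=t\wedge\tau_M$, in which $\tau_M$ is the hitting time of $M>x$. The integrand is at least $s\sigma(M)$ and the left side is bounded, so $\E(K\wedge\tau_M)<\infty$. Letting $t\to\infty$ gives $v_s(x)\le\P(K<\infty)+v_s(M)^+$. Now let $M\to\infty$ and $s\to0$.
\end{proof}

\begin{thm}\label{thm:perron}
The function $u=\sup_{v\in\Psi^-}v$ belongs to $\Psi^-$, is non-increasing, satisfies $0<u\le\psi$, and is a viscosity solution of \eqref{eq:HJB}.
\end{thm}

\begin{proof}
Lemmas \ref{lem:chi} and \ref{lem:below} give $0<u\le\psi$. The set $\Psi^-$ contains $0$, and it is closed under maxima. Indeed, at almost every point, $v_1\vee v_2$ has the value and the derivative of one of the $v_i$, and its non-local term is at least as large. If $v\in\Psi^-$ and $v\ge0$, then $v\le1$, and the choices $R=0$ and $R=Y$ give
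\begin{equation}\label{eq:lip}
-(\la+\rho)/c\le v'\le\rho/\kappa .
\end{equation}
Thus, $u$ is the limit of an increasing, equi-Lipschitz sequence in $\Psi^-$. By \eqref{eq:int} and \eqref{eq:apriori}, $u\in\Psi^-$. Because $\omega$ is non-increasing and $u\le1$, we have $u(\cdot+h)\in\Psi^-$ for $h>0$. Hence, $u$ is non-increasing.

Suppose $u-\varphi$ has a local maximum at $x$. Apply \eqref{eq:int} on $(x,x+h)$ if $p(R)\ge0$, and on $(x-h,x)$ otherwise. Dividing by $h$ and letting $h\to0$ gives the subsolution inequality; at $x=0$, we use $u\le1$.

Next, suppose $u-\varphi$ has a local minimum at $x_0$ and $F[u](x_0,\varphi'(x_0))<0$. We may assume that the minimum is strict and equals $0$. Because $u\le1$, the map $x\mapsto F[u](x,\varphi'(x))$ is u.s.c. So, it is at most some $-\delta<0$ on a closed interval $B$ around $x_0$, on which $u>\varphi$ away from $x_0$. For small $\veps>0$, define $v=u\vee(\varphi+\veps)$ on $B$ and $v=u$ elsewhere. Then, $v$ is Lipschitz and $u\le v\le u+\veps$. Almost everywhere on $\{v=u\}$, we have $\mL^Rv\ge\mL^Ru\ge0$. On $\{v>u\}$, we have $\mL^Rv\ge\delta-(\la+\beta+\rho)\veps>0$. Thus, $v\in\Psi^-$ and $v(x_0)>u(x_0)$, a contradiction.
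\end{proof}

\subsection{Negative surplus}

Let $\gamma_2$ be the unique positive root of
\[
c\gamma-\la\big(1-\E e^{-\gamma Y}\big)=\rho+\beta .
\]
This exponent, together with full retention, appears in Proposition 4.2 of \cite{LY} through a formal substitution. It gives the exact solution on the negative half-line.

\begin{prop}\label{prop:neg}
We have
\begin{equation}\label{eq:neg}
u(x)=A-\big(A-u(0)\big)e^{\gamma_2x},\qquad x\le0,
\end{equation}
and $\mL^Yu=0$ on $(-\infty,0)$.
\end{prop}

\begin{proof}
Let $w$ equal the right side of \eqref{eq:neg} for $x\le0$, and let $w=u$ for $x\ge0$. By the choice of $\gamma_2$, $\mL^Yw=0$ on $(-\infty,0)$. Because $u(0)<A$, the function $w$ is decreasing and concave there. Thus, for $x<0$,
\[
\mL^Rw(x)-\mL^Yw(x)=\la\E\big[|w'(x)|g(Y-R)+w(x-R)-w(x-Y)\big]\ge0 .
\]
Apply \eqref{eq:dynkin} to $u$ and to $w$ under full retention, starting from $x<0$ and stopping at time $t$ or upon hitting $0$. Subtracting gives $u(x)-w(x)\le e^{-\rho t}$ for all $t$, so $u\le w$. It follows that $\mL^Rw\ge\mL^Ru$ on $(0,\infty)$. Hence, $w\in\Psi^-$ and $w=u$.
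\end{proof}

\subsection{Comparison principle}

\begin{thm}\label{thm:comp}
Let $v$ be a viscosity subsolution and $w$ a viscosity supersolution of \eqref{eq:HJB}. If $\beta=0$, also assume $\limsup_{x\to\infty}v(x)\le0\le\liminf_{x\to\infty}w(x)$. Then, $v\le u\le w$.
\end{thm}

\begin{proof}
The choices $R=0$ and $R=Y$ show that, for some constant $L$, every test function that touches $v$ from above has slope less than $L$ in absolute value at the point of contact. Therefore, the maximum of $z\mapsto v(z)-L|z-x|$ can occur only at $z=x$, and $v$ is Lipschitz. The subsolution inequality at points of differentiability gives $v\in\Psi^-$, so $v\le u$.

For $h>0$ and $0<t<1$, define
\[
U(x)=\frac{1-t}h\int_0^hu(x+s)\,ds+t\chi(x).
\]
Then, $U\in\mC^1(\R)$. By \eqref{eq:int}, the monotonicity of $\omega$, and $u\le1$, we have $\mL^RU\ge t\sigma$ everywhere. It suffices to show $U\le w$ and to let $h,t\to0$.

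Suppose $\inf(w-U)<-\Delta<0$. For small $\veps>0$, the function $w-U+\veps\sqrt{1+x^2}$ has a global minimum at a point $x_\veps$ with $(w-U)(x_\veps)\le-\Delta$. By minimality,
\[
w(x_\veps-R)-w(x_\veps)\ge U(x_\veps-R)-U(x_\veps)-\veps Y .
\]
The supersolution inequality then gives
\[
0\le-t\sigma(x_\veps)-\beta\Delta+\veps(c+\kappa+\la\mu).
\]
This is impossible for small $\veps$ if $\beta>0$. If $\beta=0$, the condition at $+\infty$ bounds $x_\veps$ from above. Thus, $\sigma(x_\veps)$ is bounded away from $0$, and we again have a contradiction.
\end{proof}

\section{Discounted exponential Parisian ruin: regularity and optimal retention}\label{sec:reg}

We first show that $u$ can fail to be smooth on $(0,\infty)$ only at countably many switching points and at rest points, where a zero drift is optimal. Then, we exclude rest points in $(0,\infty)$ for small and for large $\beta$. For arbitrary $\beta$, we show that only countably many rest points are singular. Finally, we construct the strategies.

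\subsection{Rest points and switching points}

For $x\ge0$ and $q\in\R$, define $H(x,q)=F[u](x,-q)$. Minimizing claim by claim,
\begin{align}
H(x,q)&=(\beta+\la)u(x)+\sup_R\big\{p(R)q-\la\E u(x-R)\big\}\notag\\
&=(\beta+\la)u(x)+cq-\la\E\min_{0\le r\le Y}\big\{q\,g(Y-r)+u(x-r)\big\}.\label{eq:H}
\end{align}
We call $R$ {\it optimal at} $(x,q)$ if it attains the supremum. The function $H$ is convex in $q$, and it is Lipschitz in $x$ uniformly in $q$. If $R$ is optimal at $(x,q)$, then $p(R)$ is a subgradient of $H(x,\cdot)$ at $q$.

Let $R^-(x,q,y)$ and $R^+(x,q,y)$ be the smallest and largest minimizers in \eqref{eq:H} when $Y=y$. They are semi-continuous, hence Borel. Differentiating the minimum in $q$ and using dominated convergence shows that $p(R^-)$ and $p(R^+)$ are the left and right derivatives of $H(x,\cdot)$ at $q$.

For $q\ge0$, both $R^\pm$ are non-decreasing in $y$, by the exchange argument of Topkis \cite{T}. Indeed, suppose $y<y'$ have minimizers $r>r'$, respectively. By the convexity of $g$, exchanging $r$ and $r'$ does not increase the sum of the two objectives. So, $r'$ is also a minimizer for $y$, and $r$ is also a minimizer for $y'$.

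Theorem \ref{thm:perron} gives $H(x,-u'(x))=0$ at every $x>0$ at which $u'$ exists. Also, $H(x,q)\ge\max\{\beta u(x)-\kappa q,\ cq-\la\}$. Hence, for every $x\ge0$, we have $m(x):=\min_qH(x,q)\le0$ and
\begin{equation}\label{eq:qpm}
\{q:H(x,q)\le0\}=[q_-(x),q_+(x)]\subset\big[\beta u(x)/\kappa,\ \la/c\big].
\end{equation}
By the continuity of $H$, the function $m$ is continuous, $q_-$ is l.s.c., and $q_+$ is u.s.c.

\begin{defin}
The set of {\rm rest points} is the closed set $Z=\{x\ge0:m(x)=0\}$.
\end{defin}

If $b\in Z$ and $H(b,q)=0$, then $q$ minimizes $H(b,\cdot)$, so $p(R^-)\le0\le p(R^+)$ at $(b,q)$. Some mixture $R$ of $R^-$ and $R^+$ therefore satisfies
\begin{equation}\label{eq:hold}
p(R)=0,\qquad(\beta+\la)u(b)=\la\E u(b-R).
\end{equation}
We call it a {\it holding retention} at $b$.

\begin{lemma}\label{lem:branch}
Let $J$ be a connected component of $[0,\infty)\setminus Z$. Then, $q_\pm$ are locally Lipschitz on $J$, and every $R$ that is optimal at $(x,q_\pm(x))$ satisfies $\pm p(R)\ge c|m(x)|/\la>0$. Moreover, there is $s\in[\inf J,\sup J]$ such that
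\[
-u'=q_-\ \text{ on }(\inf J,s),\qquad -u'=q_+\ \text{ on }(s,\sup J).
\]
If $0\in J$, then $s=0$.
\end{lemma}

\begin{proof}
For $x\in J$, the points $q_-(x)<q_+(x)$ are the only zeros of $H(x,\cdot)$, and they lie within $\la/c$ of a minimizer. Convexity gives the bound on the subgradients at these zeros. That bound and the Lipschitz continuity of $H$ in $x$ show that $q_\pm$ are locally Lipschitz.

Set $\bar q=(q_-+q_+)/2$, and let $W$ be the sum of $u$ and an antiderivative of $\bar q$. Because $H(x,\bar q(x))<0$, the supersolution property shows that $W$ has no local minimum in the interior of $J$. Thus, $W$ increases up to some point $s$ and decreases afterward. Almost everywhere, $-u'\in\{q_-,q_+\}$ and $W'=\bar q+u'$. The formulas for $u'$ follow almost everywhere, and then everywhere by the continuity of $q_\pm$.

Finally, $\mL^Yu(0-)=0$ implies $H(0,q)\ge\rho(1-u(0))>0$ for all $q\ge-u'(0-)$. Hence,
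\begin{equation}\label{eq:corner0}
-u'(0-)>q_+(0).
\end{equation}
If $0\in J$, extend $\bar q$ to the left by the constant $\bar q(0)$. By \eqref{eq:corner0}, $W$ is strictly decreasing just to the left of $0$. The supersolution property excludes a local minimum at $0$ as well, so $s=0$.
\end{proof}

We call $(\inf J,s)$ a {\it falling interval} and $(s,\sup J)$ a {\it rising interval}, after the sign of the drift. If both are non-empty, we call $s$ a {\it switching point}; there, $u'(s-)>u'(s+)$.

\subsection{Small discount rates}

\begin{lemma}\label{lem:small}
There is $\beta_*>0$, independent of $\rho$, such that $Z=\emptyset$ for $0\le\beta<\beta_*$.
\end{lemma}

\begin{proof}
Suppose $\beta\le1$ and $Z\ne\emptyset$, and let $b=\min Z$. We show that $u$ is nearly constant to the left of $b$, and then that it cannot be.

By Proposition \ref{prop:neg} and Lemma \ref{lem:branch}, at each $x<b$ with $x\ne0$ there is an $R$ with $p(R)>0$ and $\mL^Ru(x)=0$. Lemma \ref{lem:d} and the monotonicity of $u$ give
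\[
\la\veps_0\big(u(x-d)-u(x)\big)\le\beta u(x)-cu'(x).
\]
Similarly, \eqref{eq:hold} gives $\la\veps_0(u(b-d)-u(b))\le\beta u(b)$. Set $x_n=b-nd/2$ and $D_n=u(x_n)/u(b)-1$. Then, $0\le D_1\le D_2\le\beta/(\la\veps_0)$. Integrating the displayed inequality over $[x_n,x_{n-1}]$ yields
\[
\la\veps_0(D_{n+1}-D_n)\le\beta(1+D_n)+2cD_n/d,\qquad n\ge1 .
\]
By induction, $D_n\le C_n\beta$, with $C_n$ independent of $\beta$, $\rho$, and $b$.

Because $c>\la\mu$, we can fix $M$ such that $R_M=Y\wedge M$ satisfies $p(R_M)>\la\E R_M$. Integrate $\mL^{R_M}u\ge0$ over $(b,N)$ and let $N\to\infty$ to obtain
\[
p(R_M)\,u(b)\le\la\E\int_{b-R_M}^bu(z)\,dz\le\la\,\E R_M\;u(b-M).
\]
For a fixed $n\ge2M/d$, it follows that $C_n\beta\ge p(R_M)/(\la\E R_M)-1>0$. Thus, $\beta$ is bounded below by a positive constant.
\end{proof}

The next lemma gives an explicit bound in terms of the largest mean excess of a claim,
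\[
\bar e=\sup\big\{\E(Y-t\mid Y>t):t\ge0,\ \P(Y>t)>0\big\}\in[\mu,\infty].
\]

\begin{lemma}\label{lem:lower}
Let $R$ be a holding retention at $b\in Z$, and set $I=Y-R$. Then,
\begin{equation}\label{eq:lower}
\beta+\la\ \ge\ \la\E[g'(I);I>0]\ \ge\ c/\bar e .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:small}, $\beta>0$. So, by \eqref{eq:qpm}, $\Delta(h)=u(b)-u(b+h)$ is positive for $h>0$. At $b+h$, use the retention $R_h=(R+h)\wedge Y$. Then, $u(b+h-R_h)\le u(b-R)$, and by dominated convergence
\[
p(R_h)=\la\E\big[g(I)-g((I-h)^+)\big]=\la h\big(\E[g'(I);I>0]+o(1)\big).
\]
From $\mL^{R_h}u(b+h)\ge0$ and \eqref{eq:hold}, we obtain $p(R_h)\Delta'(h)\le(\beta+\la)\Delta(h)$ for almost every $h$. If the first inequality in \eqref{eq:lower} failed, then $h\Delta'(h)\le\alpha\Delta(h)$ near $0$ for some $\alpha<1$. Thus, $\Delta(h)/h^\alpha$ would be positive and non-increasing near $0$, which contradicts the Lipschitz continuity of $u$.

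For the second inequality, assume $\bar e<\infty$. We claim that every non-decreasing retention function satisfies $\E I\le\bar e\,\P(I>0)$. Let $t(y)=\sup\{z\le y:R(z)=z\}$. By monotonicity, $R(t(y))=t(y)$ and $I(y)\le y-t(y)$. The set $\{I>0\}$ is a countable disjoint union of intervals $J_t=\{y>t:t(y)=t\}$. Each $J_t$ is an initial segment of $(t,\infty)$, so $\E[Y-t;Y\in J_t]\le\bar e\,\P(Y\in J_t)$. Summing proves the claim.

Applied to $(R(y)+z)\wedge y$, the claim gives $\E(I-z)^+\le\bar e\,\P(I>z)$ for $z\ge0$. Therefore,
\[
\E g(I)=(1+\theta)\E I+\eta\int_0^\infty\E(I-z)^+dz\le\bar e\,\E[g'(I);I>0].
\]
This holds for $R^-$ and $R^+$, hence for the holding retention, for which $\la\E g(I)=c$.
\end{proof}

\subsection{Large discount rates}

Define
\begin{equation}\label{eq:b1}
\beta_1=\la\left(\sqrt{(1+\theta)^2+2\eta c/\la}-1\right).
\end{equation}

\begin{lemma}\label{lem:upper}
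If $\beta>\beta_1$, then $Z=\{0\}$, and $(0,\infty)$ is a falling interval.
\end{lemma}

\begin{proof}
Suppose $x>0$ and $H(x,q)=0$. Let $R$ be a retention function or mixture that is optimal at $(x,q)$, with $p=p(R)\ge0$. Set $I=Y-R$. Because $(g')^2=(1+\theta)^2+2\eta g$ and $\la\E g(I)\le c$, the Cauchy-Schwarz inequality gives $\la\E g'(I)\le\la+\beta_1$. Since $g'\ge1$, we can choose $a_1,a_2$ with
\[
\la\E[g'(I);R>0]<a_2<a_1<\beta+\la\P(R>0).
\]

Let $\Delta(h)=u(x-h)-u(x)$, and use the retention $R_h=(R-h)^+$ at $x-h>0$. Then,
\begin{gather*}
u(x-h-R_h)-u(x-R)\le\Delta(h)\one_{\{R<h\}},\\
p(R_h)=p-\la h\big(\E[g'(I);R>0]+o(1)\big).
\end{gather*}
Combining $\mL^{R_h}u(x-h)\ge0$ with $H(x,q)=0$ yields
\begin{equation}\label{eq:upper}
a_1\Delta(h)\le p\,\big(q-\Delta'(h)\big)+a_2\,h\Delta'(h)
\end{equation}
for almost every small $h>0$.

If $x\in Z$, take a holding retention, so that $p=0$. By \eqref{eq:upper}, $\Delta(h)/h^{a_1/a_2}$ is non-decreasing near $0$, so $\Delta(h)=o(h)$. But \eqref{eq:qpm} gives $\Delta(h)\ge h\beta u(x)/\kappa$. Thus, $Z\subset\{0\}$.

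It follows that any rising interval is unbounded. At a point of such an interval at which $q_+$ is differentiable, take $q=q_+(x)$, so that $p>0$ and $\Delta'(h)=q_+(x-h)$. Divide \eqref{eq:upper} by $h$ and let $h\to0$ to obtain $p\,q_+'(x)\ge(a_1-a_2)q_+(x)>0$. Thus, $-u'$ is positive and increasing on a half-line, which contradicts $u\ge0$. Hence, $(0,\infty)$ is falling, and $0\in Z$ by Lemma \ref{lem:branch}.
\end{proof}

\subsection{Arbitrary discount rates}

Between the thresholds, $Z$ may be uncountable. However, most of its points are harmless.

\begin{lemma}\label{lem:count}
The set $Z_0=\{b\in Z:b>0,\ q_-(b)<q_+(b)\}$ is countable.
\end{lemma}

\begin{proof}
Fix $b\in Z_0$ and $q\in(q_-(b),q_+(b))$. We show that $q$ does not minimize $H(b-h,\cdot)$ for small $h>0$. This suffices: for each rational $q$, every point of the set $\{b\in Z_0:q_-(b)<q<q_+(b)\}$ is then isolated from the left in that set, so the set is countable.

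Write the objective in \eqref{eq:H} at $(b-h,q)$ in terms of the ceded amount $i\in[0,y]$:
\[
f_h(i)=q\,g(i)+u(b-h-y+i).
\]
Let $I_h(y)=y-R^+(b-h,q,y)$, which minimizes $f_h$, and let $I=I_0$. Because $H(b,\cdot)$ vanishes on $[q_-(b),q_+(b)]$, we have $\la\E g(I)=c$. In particular, $\P(I>0)>0$.

The minimum in \eqref{eq:H} is concave in $q$ for each $y$, and its expectation is affine on $[q_-(b),q_+(b)]$. So, for $F_Y$-almost every $y$, the minimum is itself affine there. For such $y$, the same $I(y)$ remains a minimizer when $q$ is replaced by any point of that interval. Choose $\delta>0$ with $q\pm\delta$ in the interval. Minimality at these two points gives
\begin{equation}\label{eq:sharp}
f_0(i)-f_0(I)\ge\delta|g(i)-g(I)|\ge\delta|i-I|,\qquad0\le i\le y.
\end{equation}

Moreover, $I(y)<y$. Otherwise, minimality at $q_+(b)$ would give
\[
\liminf_{r\to0+}\frac{u(b-r)-u(b)}r\ge q_+(b)g'(y)>q_+(b),
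\]
whereas $-u'\le q_+$ almost everywhere and $q_+$ is u.s.c.

Let $L$ be a Lipschitz constant of $u$. Since $0\le f_h-f_0\le Lh$, inequality \eqref{eq:sharp} implies $|I_h-I|\le Lh/\delta$. If $I(y)>0$, then $I_h-h$ and $I+h$ both lie in $[0,y]$ for small $h$. The difference $f_h(i+h)-f_0(i)$ is affine in $i$ with slope $q\eta h$. Hence,
\[
0\ge f_h(I_h)-f_h(I+h)\ge(\delta-q\eta h)\,|I_h-h-I| ,
\]
and $I_h(y)=I(y)+h$ for all sufficiently small $h$. If $I(y)=0$, then $I_h(y)\ge I(y)$ trivially. Fatou's lemma, with the integrable lower bound $-g'(Y)L/\delta$, gives
\[
\liminf_{h\to0+}\frac{\E g(I_h)-\E g(I)}h\ge\E[g'(I);I>0]>0 .
\]
Thus, $p(R^+(b-h,q,\cdot))<0$ for small $h$. This is the right derivative of $H(b-h,\cdot)$ at $q$, so $q$ is not a minimizer.
\end{proof}

\subsection{Optimal retention strategy}\label{sec:opt}

Let $q^*=q_-$ on $Z$ and on the falling intervals, and let $q^*=q_+$ elsewhere in $[0,\infty)$. Define
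\begin{equation}\label{eq:Rstar}
R^*(x,y)=
\begin{cases}
y,&x<0,\\
R^+(x,q^*(x),y),&x\ge0,\ x\notin Z.
\end{cases}
\end{equation}
If $F_Y$ is continuous, extend $R^*$ to $x\in Z$ by
\begin{equation}\label{eq:RstarZ}
R^*(x,y)=R^-(x,q^*(x),y)\one_{\{y\le t(x)\}}+R^+(x,q^*(x),y)\one_{\{y>t(x)\}},
\end{equation}
in which $t(x)\in[0,\infty]$ is the smallest threshold that gives zero drift. It exists, and it is Borel in $x$, because the drift moves continuously and monotonically from $p(R^+)\ge0$ to $p(R^-)\le0$ as the threshold increases.

Write $p^*(x)=p(R^*(x,\cdot))$. From $x\notin Z$, the surplus moves between claims along the path $\xi$ defined by
\[
t=\int_x^{\xi_t}\frac{dz}{p^*(z)},
\]
in the direction given by the sign of $p^*(x)$, until it reaches $Z$. There it stays until the next claim. This path is well defined: by Lemma \ref{lem:branch}, $p^*$ keeps its sign and is locally bounded away from $0$ until the path reaches $Z$. The {\it feedback strategy} $R^*$ is $R_t(y)=R^*(X_{t-},y)$.

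\begin{thm}\label{thm:verif}
We have $u=\psi$. If $F_Y$ is continuous, or if $Z=\emptyset$, then the feedback strategy $R^*$ is optimal for every initial surplus.
\end{thm}

\begin{proof}
We know that $u\le\psi$. In the two stated cases, Proposition \ref{prop:neg}, Lemma \ref{lem:branch}, and the definition of $Z$ show that the integrand in \eqref{eq:dynkin} vanishes for $v=u$ under $R^*$. Because $u\ge0$, we obtain $\E^x(e^{-\beta K}\one_{\{K\le t\}})\le u(x)$ for all $t$. Thus, $R^*$ is optimal and $u=\psi$.

In the remaining case, $\beta>0$ by Lemma \ref{lem:small}. Fix $\veps>0$. At the start and after each claim, follow \eqref{eq:Rstar} until the surplus is at some $b\in Z$. Let $\alpha$ be the weight of $R^+$ in a holding retention at $(b,q^*(b))$, chosen as a Borel function of $b$. Until the next claim, alternate between this $R^+$ for time $\alpha\veps$ and the corresponding $R^-$ for time $(1-\alpha)\veps$. Each cycle returns to $b$, and the surplus does not fall below $b$ during the cycle.

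Let $T$ be the waiting time for that claim. The contribution of the $R^+$ phases to $\E e^{-\beta T}$ differs from $\alpha\la/(\la+\beta)$ by at most $\la\veps$. Because $u$ is non-increasing with values in $[0,1]$, equation \eqref{eq:hold} gives $\E^b[e^{-\beta T}u(X_T)]\le u(b)+\la\veps$. Combining this with \eqref{eq:dynkin} up to the hitting time of $Z$, we obtain, for all $x$,
\[
\E^x\Big[e^{-\beta K}\one_{\{K\le T_1\}}+e^{-\beta T_1}u(X_{T_1})\one_{\{T_1<K\}}\Big]\le u(x)+\la\veps .
\]
Iterating over the claims gives $\psi(x)\le u(x)+\la\veps\sum_{n\ge0}\big(\la/(\la+\beta)\big)^n$. Now let $\veps\to0$.
\end{proof}

We can now state the main result. Set $\beta_0=\max\{\beta_*,\ c/\bar e-\la\}>0$, with $\beta_*$ from Lemma \ref{lem:small}, and recall $\beta_1$ from \eqref{eq:b1}. Neither threshold depends on $\rho$.

\begin{thm}\label{thm:main}
Assume $\E(Y^2)<\infty$ and \eqref{eq:ass}, and let $\rho>0$ and $\beta\ge0$.
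\begin{enumerate}
\item[$(a)$] If $\beta>0$, then $\psi$ is the unique bounded viscosity solution of \eqref{eq:HJB}. If $\beta=0$, it is the unique bounded viscosity solution that vanishes at $+\infty$. It is Lipschitz, decreases strictly from $A$ to $0$, and satisfies \eqref{eq:neg}.

\item[$(b)$] There is a countable set $\mathcal N$ such that $\psi$ is differentiable and solves \eqref{eq:HJB} at every point of $\R\setminus\mathcal N$, and $\psi'$ is continuous on $\R\setminus\mathcal N$.

\item[$(c)$] If $F_Y$ is continuous, then the feedback strategy \eqref{eq:Rstar}--\eqref{eq:RstarZ} is optimal. Its retention is non-decreasing in the claim size.

\item[$(d)$] If $\beta<\beta_0$, then $\psi$ is a classical solution on $\R\setminus\{0\}$, with a locally Lipschitz derivative there. The feedback strategy \eqref{eq:Rstar} is optimal for every $F_Y$, and its drift is positive everywhere.

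\item[$(e)$] If $\beta>\beta_1$, then $\psi$ is again a classical solution on $\R\setminus\{0\}$, with a locally Lipschitz derivative there. At each $x>0$, every minimizer in \eqref{eq:HJB} has negative drift. Moreover, $\psi(0)=A\ell/(\beta+\ell)$, in which
\[
\ell=\max_{z\ge0}\Big\{\la\E\min_{0\le r\le Y}\big[z\,g(Y-r)+1-e^{-\gamma_2r}\big]-cz\Big\}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem \ref{thm:verif}, $\psi=u$. Part $(a)$ follows from Theorems \ref{thm:perron} and \ref{thm:comp} and Proposition \ref{prop:neg}. Strict monotonicity on $(0,\infty)$ follows from \eqref{eq:qpm} if $\beta>0$, and from $-u'=q_+>q_-\ge0$ if $\beta=0$.

For $(b)$, let $\mathcal N$ consist of $0$, the switching points, and $Z_0$. It is countable by Lemmas \ref{lem:branch} and \ref{lem:count}. Away from $Z\cup\mathcal N$, the function $u$ is locally $\mC^1$. If $b\in Z\setminus\mathcal N$, then $q_-(b)=q_+(b)$, and semi-continuity shows that both $q_\pm(x)$ tend to this value as $x\to b$. Because $-u'\in[q_-,q_+]$ wherever the derivative exists in $(0,\infty)$, the function $u$ is differentiable at $b$ and $u'$ is continuous there.

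Part $(c)$ follows from Theorem \ref{thm:verif} and the monotonicity of $R^-\le R^+$. If $\beta<\beta_0$, then $Z=\emptyset$ by Lemmas \ref{lem:small} and \ref{lem:lower}, so $(d)$ follows from Lemma \ref{lem:branch} and Theorem \ref{thm:verif}. Lemmas \ref{lem:upper} and \ref{lem:branch} give the first two statements of $(e)$. Finally, substituting \eqref{eq:neg} into \eqref{eq:H} gives $m(0)=\beta\psi(0)-(A-\psi(0))\ell$, and $m(0)=0$ because $0\in Z$.
\end{proof}

\begin{remark}
By \eqref{eq:corner0}, $\psi$ is never differentiable at $0$. Thus, the smooth pasting that holds for the diffusion approximation in {\rm\cite{LY}} always fails in the classical risk model. \qed
\end{remark}

\begin{remark}
Suppose $\eta=0$ and $c=(1+\theta_0)\la\mu$. Then, $\beta_1=\la\theta$. If also $\bar e=\mu$, as for exponential claims and for claims with an increasing hazard rate, then $\beta_0\ge\la\theta_0$. \qed
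\end{remark}

\section{Discounted exponential Parisian ruin: examples with corners}\label{sec:ex}

Fix $\rho>0$ and $\nu\in(0,1/2)$, and let
\begin{equation}\label{eq:data}
Y\equiv1,\qquad\la=\theta=1,\qquad\eta=0,\qquad c=2-2\nu .
\end{equation}
A retention is now a number $r\in[0,1]$, with drift $2(r-\nu)$. Also, $\beta_1=1$ and $c/\bar e-\la=1-2\nu$.

\begin{prop}\label{prop:ex}
Assume \eqref{eq:data} and $\beta=1$, and let $a\in(0,A)$ solve $a=\nu(A-a)(1-e^{-\gamma_2})$. Then, $\psi(n\nu)=2^{-n}a$ for $n=0,1,2,\dots$, and $\psi$ is affine between these points. In particular, $\psi$ has infinitely many corners. Moreover, no strategy is optimal for the initial surplus $0$.
\end{prop}

\begin{proof}
Let $w$ be the stated function on $[0,\infty)$, extended to the left by $A-(A-a)e^{\gamma_2x}$. As in Proposition \ref{prop:neg}, it solves \eqref{eq:HJB} on $(-\infty,0)$. It is convex on $[0,\infty)$, with slope $-k_n=-2^{-n}a/(2\nu)$ on $(n\nu,(n+1)\nu)$. Also, $w(-1)=a+a/\nu$, so strict concavity gives
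\begin{equation}\label{eq:chord}
w(x-1)>a\big(1+(1-x)/\nu\big),\qquad0<x<1 .
\end{equation}
For $x\ge0$, we have $F[w](x,-q)=\max_{0\le r\le1}G(x,q,r)$, in which
\[
G(x,q,r)=2w(x)+2(r-\nu)q-w(x-r).
\]

Let $x\in(n\nu,(n+1)\nu)$. On $[0,x\wedge1]$, the function $G(x,k_n,\cdot)$ is concave. It increases strictly up to $r=x-n\nu$, where it equals $w(n\nu)-2\nu k_n=0$. If $n\ge1$, its slope immediately afterward is $2k_n-k_{n-1}=0$. So, its maximum on $[0,x\wedge1]$ is $0$. If $x<1$, then $G(x,k_n,\cdot)$ is strictly convex on $[x,1]$, and
\[
G(x,k_n,1)=2^{-n}a\big(1+n+(1-x)/\nu\big)-w(x-1)<0
\]
by \eqref{eq:chord}. Thus, $w$ solves \eqref{eq:HJB} at $x$.

All corners of $w$ are convex, including the one at $0$, because $-w'(0-)>a/\nu>k_0$. Therefore, no test function touches them from above. The supersolution inequality holds at the corners because, for every $q$,
\[
G(n\nu,q,\nu)=0\quad(n\ge1),\qquad(1-\nu)G(0,q,0)+\nu G(0,q,1)=0 .
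\]
By Theorem \ref{thm:main}$(a)$, $w=\psi$.

Suppose a strategy were optimal from $0$. Letting $\tau\to\infty$ in \eqref{eq:dynkin} shows that $\mL^{R_t}\psi(X_t)=0$ for almost every $t<K$. When $0<X_t<\nu$, this forces $R_t=X_t$, which has negative drift. When $X_t<0$, it forces $R_t=1$, which has positive drift. Hence, $X$ remains at $0$ until the first claim, and $R_t=\nu$ for almost every $t<T_1$. But $\mL^\nu\psi(0)=\psi(-\nu)-2a>0$ by \eqref{eq:chord}, a contradiction.
\end{proof}

\begin{remark}
The example shows that, in Theorem \ref{thm:main}, ``countable'' cannot be replaced by ``finite'' in $(b)$, the continuity of $F_Y$ cannot be dropped from $(c)$, and $\beta>\beta_1$ cannot be weakened to $\beta\ge\beta_1$ in $(e)$. Letting $\nu\to0$ shows that the bound $c/\bar e-\la$ in $(d)$ cannot be multiplied by any universal constant greater than $1$. \qed
\end{remark}

The next result shows that corners do not require a special value of $\beta$ or an atom in the claim distribution.

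\begin{prop}\label{prop:robust}
Assume \eqref{eq:data} with $\nu=1/4$, and let $\beta=1-\veps$. For every sufficiently small $\veps>0$, the value function has a switching point in $(1/8,1/4)$. For each such $\veps$, a switching point also exists for all admissible parameters sufficiently close to these and all claim distributions supported sufficiently close to $1$.
\end{prop}

\begin{proof}
Let $\psi_\veps$ be the value function, and let $a$ be as in Proposition \ref{prop:ex}. By Lemma \ref{lem:stab} in the appendix, $\psi_\veps\to\psi_0$ locally uniformly. Now $H(x,q)$ is the maximum over $r\in[0,1]$ of
\[
G_\veps(x,q,r)=(2-\veps)\psi_\veps(x)+(2r-\tfrac12)q-\psi_\veps(x-r).
\]
The zero of $G_\veps(x,\cdot,1)$ is $Q_\veps(x)=\frac23\big(\psi_\veps(x-1)-(2-\veps)\psi_\veps(x)\big)$, and $-\psi_\veps'\le Q_\veps$ almost everywhere on $(0,\infty)$. By \eqref{eq:chord} and $\psi_0(-1)=5a$, we have $2a<Q_0\le8a/3$ on $(0,1/4]$. Thus, $Q_\veps<3a$ on $[0,1/4]$ for small $\veps$.

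For $0<x\le1/4$ and $q\ge3a/2$, it follows that $G_\veps(x,q,\cdot)$ is strictly increasing on $[0,x]$. It is strictly convex on $[x,1]$. Hence,
\begin{equation}\label{eq:two}
\text{every maximizer of }G_\veps(x,q,\cdot)\text{ lies in }\{x,1\}.
\end{equation}
For $\veps=0$, these two choices give $(2x-\frac12)(q-2a)$ and $\frac32(q-Q_0(x))$. So, on $(0,1/4)$, we have $m<0$ and $-\psi_0'=q_-=2a<Q_0=q_+$.

By Lemma \ref{lem:stab}, for small $\veps$, the interval $[1/8,3/16]$ contains no rest point, and $q_\pm$ converge uniformly on it as $\veps\to0$. The point $1/8$ must then lie in a falling interval of $\psi_\veps$. Otherwise, $(1/8,3/16)$ would be rising along a sequence $\veps\to0$, and we would obtain $-\psi_0'=Q_0$ there. Let $s$ be the right endpoint of this falling interval, and write $q=-\psi_\veps'$ on it. Note that $q(1/8)\to2a$.

As long as $x<s\wedge\frac14$ and $q(x)>3a/2$, the maximizer is $r=x$, by \eqref{eq:two} and because its drift is negative. Thus, $(\frac12-2x)q(x)=(2-\veps)\psi_\veps(x)-\psi_\veps(0)$. Differentiating and solving gives
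\begin{equation}\label{eq:ode}
q(x)=q(1/8)\,(2-8x)^{-\veps/2}.
\end{equation}
This function is increasing, so \eqref{eq:ode} holds on all of $[\frac18,s\wedge\frac14)$. Because $q$ is bounded, $s<1/4$.

Suppose $s$ is a rest point. By \eqref{eq:two}, the holding retention at $(s,q(s-))$ mixes $r=s$ and $r=1$, and it gives the latter the weight
\[
\alpha=\frac{1-4s}{4(1-s)}\in\Big(0,\frac{1-4s}3\Big).
\]
Lemma \ref{lem:lower} gives $2-\veps\ge2(1-\alpha)$, so $2-8s\ge3\veps$. By \eqref{eq:ode}, $q(s-)\le q(1/8)(3\veps)^{-\veps/2}$, which tends to $2a$. On the other hand, $r=1$ is a maximizer, so $q(s-)=Q_\veps(s)$. This is impossible for small $\veps$ because $\min_{[1/8,1/4]}Q_0>2a$. Hence, $s$ is not a rest point, and it is a switching point.

Finally, fix $\veps$ and a small compact interval $B$ around $s$ on which $m<0$. Consider a sequence of models converging to this one. By Lemma \ref{lem:stab}, they eventually have no rest points in $B$, and their functions $q_\pm$ converge uniformly on $B$. If infinitely many had no switching point in $B$, then, along a subsequence, all would follow the same one of the two branches throughout $B$. The limit $\psi_\veps$ would be $\mC^1$ near $s$, a contradiction.
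\end{proof}

\appendix

\section{Stability with respect to the model}

\begin{lemma}\label{lem:stab}
Suppose the parameters $(\beta,\rho,\la,c,\theta,\eta)$ of a sequence of models converge, and their claim distributions converge weakly with supports in a fixed compact interval. Suppose all the models, including the limit, satisfy the assumptions of Section \ref{sec:frame}, and $\beta>0$ in the limit. Then, $\psi$, $H$, and $m$ converge locally uniformly, and $q_\pm$ converge uniformly on compact subsets of $[0,\infty)\setminus Z$.
\end{lemma}

\begin{proof}
By \eqref{eq:lip}, the value functions $\psi_n$ are equi-Lipschitz with values in $[0,1]$. Let $w$ be a locally uniform limit along a subsequence. The claim-by-claim minimum in \eqref{eq:H} is jointly continuous in $(x,q,y)$, and it converges locally uniformly. Hence, all terms of $F_n[\psi_n]$ other than the one containing $\omega$ converge locally uniformly in $(x,z)$ to those of $F[w]$.

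A strict local extremum of $w-\varphi$ is a limit of local extrema of $\psi_n-\varphi$, so the viscosity inequalities pass to the limit. At $x=0$, we use $0\le\omega_n(1-\psi_n)\le\rho_n(1-\psi_n)$. Thus, $w$ is a bounded viscosity solution, and $w=\psi$ by Theorem \ref{thm:main}$(a)$. The convergence of $H$ follows, and that of $m$ follows from \eqref{eq:qpm}. The convergence of $q_\pm$ follows from the lower bound on the subgradients in Lemma \ref{lem:branch}.
\end{proof}

\end{document}
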